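# Comparing density estimation with white noise under arbitrary metric losses, at every positive Hölder smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic equivalence of density estimation and Gaussian white noise breaks down at low smoothness. We show that for metric losses the breakdown costs only constants. Let the densities form any subset of a Hölder ball on $[0,1]^d$ with exponent $\alpha>0$, and let the estimand be any map with totally bounded range in a separable metric space. Every white-noise estimator at noise level $n^{-1/2}$ then has a counterpart, based on a constant multiple of $n$ observations, whose risk is at most twice as large at every density, up to a remainder of any prescribed polynomial order. The factor 2 is optimal when $\alpha<d/2$. For densities bounded away from zero there is a converse with a larger constant. In that case the two models have the same polynomial minimax and adaptive rates, including all powers of $\log n$.

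*Key words and phrases.* Density estimation, white noise, comparison of experiments, minimax estimation, adaptive estimation, posterior sampling.

## 1. Introduction

Nonparametric procedures are often designed and analyzed in the white-noise model
$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\tag{1}$$
in the expectation that the conclusions will also hold for a sample of size $n$ from the density $f$. This paper asks when that expectation is justified.

Donoho, Johnstone, Kerkyacharian and Picard (1996) met the question over Besov classes $B_{\sigma pq}$ with $\sigma>1/p$. By coupling each empirical wavelet coefficient with a Gaussian variable, they carried the exact white-noise rate of soft thresholding over to densities. Their argument is specific to that estimator and to squared error, and they report a suggestion of Nussbaum that other $L_{p'}$ losses might be accessible. The opposite passage also arises in their work, since the lower bound that they quote for the critical case had been established only in white noise.

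Le Cam's theory gives a general answer for sufficiently smooth densities. Nussbaum (1996) proved asymptotic equivalence with a white-noise model having drift $\sqrt f$, for densities on $[0,1]$ that are bounded below and Hölder of exponent greater than $1/2$. Brown, Carter, Low and Zhang (2004) extended this to Besov conditions, and Ray and Schmidt-Hieber (2018) determined the Le Cam distance. The threshold cannot be removed [Brown and Zhang (1998)]. The condition $\sigma>1/p$, however, guarantees only some positive Hölder exponent.

Below the threshold, agreement between the models has been established one loss at a time. Entropy methods handle Hellinger and quadratic loss [Birgé (1983), Yang and Barron (1999)]. Direct calculations handle $L_{p'}$ loss on Besov balls [Delyon and Juditsky (1996)] and uniform loss on Hölder balls [Korostelev and Nussbaum (1999)]. Poisson and Gaussian observations have also been compared through norms of low-degree likelihood ratios [Kunisky (2020)] and through distances between mixtures [Teh and Polyanskiy (2023)]. None of these results covers a general loss.

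Our main point is that the triangle inequality is enough. Suppose that the densities lie in a Hölder ball of any positive exponent, in any dimension. Let $T(f)$ range over a totally bounded set of diameter $D$ in a separable metric space with metric $\rho$. For each $A>0$ there is a constant $K$ such that, for large $n$, every estimator $\hat T$ in (1) has a counterpart $\tilde T$ based on $Kn$ observations with
$$E_f\,\rho(\tilde T,T(f))\le 2\,E_f\,\rho(\hat T,T(f))+Dn^{-A}\qquad\text{for all }f.\tag{2}$$
The constant $K$ depends only on the Hölder ball and on $A$. The estimand may be the density in any $L_{p'}$ norm, including $p'=\infty$, or in a Wasserstein distance. It may also be a bounded nonsmooth functional, or a compact level set in Hausdorff distance.

Section 2 sets out notation. Section 3 proves (2) for all moments of the loss (Theorem 1). A sample cannot in general reproduce the white-noise data, even with a constant multiple of the sample size. We reproduce only the joint law of the parameter and one draw from a posterior distribution. That law can be matched to any polynomial order by adding artificial observations at several intensities.

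Section 4 proves a converse for densities bounded below (Theorem 2), by a different argument based on rate–distortion functions. Section 5 shows that the factor 2 is optimal when $\alpha<d/2$ (Theorem 3). Section 6 draws the consequences for minimax rates and adaptation. Two routine reductions are proved in the Appendix.

Several tools are borrowed. Interpolation between Poisson and Gaussian models comes from spin glass theory [Guerra and Toninelli (2004)]. The factor 2 for a posterior draw is the one familiar from Cover and Hart (1967). Lemma 6 is a form of Richardson extrapolation, and Lemma 7 is a comparison in the "less noisy" order of Körner and Marton (1977).

## 2. Models and losses

### 2.1. The two experiments

For $0<\alpha\le1$ and $M\ge1$, let $\mathcal H(\alpha,M)$ be the set of probability densities on $[0,1]^d$ with
$$f\le M,\qquad |f(x)-f(y)|\le M|x-y|_\infty^\alpha .$$
Let $\mathcal H(\alpha,M,m)$ be the subset on which $f\ge m$. After a change of scale, every class of densities with fixed compact support that is bounded in $B_{\sigma pq}$, $\sigma>d/p$, lies in some $\mathcal H(\alpha,M)$.

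We write $\mathcal D_n$ for the experiment of observing $n$ independent variables with density $f$. We write $\mathcal W_n$ for the experiment (1) on $[0,1]^d$, in which $n$ may be any positive number.

### 2.2. Estimation problems

An *estimation problem* consists of a class $\mathcal F$ of densities, a separable metric space $(\mathcal T,\rho)$ and a map $T:\mathcal F\to\mathcal T$ with totally bounded range. The diameter of the range is $D$. No continuity of $T$ is assumed.

Estimators take values in $\mathcal T$ and may be randomized. For an exponent $1\le r<\infty$, the risk function of $\hat T$ is
$$R(\hat T,f)=E_f\,\rho^r(\hat T,T(f)).$$

### 2.3. Local experiments

Let $\Theta$ be a finite set and let $h_\theta:[0,1]^d\to[-1,1]$, $\theta\in\Theta$, be measurable. For $0<s\le1/2$ and $t\ge0$, let $\mathcal P(s,t)$ be the experiment of observing a Poisson process with intensity
$$ts^{-2}\bigl(1+sh_\theta(x)\bigr).$$
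Let $\mathcal P(0,t)$ be the Gaussian experiment $dY=th_\theta\,dx+\sqrt t\,dW$. We use two elementary facts.

1. Independent observation of $\mathcal P(s,t)$ and $\mathcal P(s,t')$ is equivalent to observation of $\mathcal P(s,t+t')$. That is, each can be obtained from the other by a randomization not involving $\theta$.
2. If $0<s\le\delta\le 1/2$, then $\mathcal P(s,t)$ can be obtained from $\mathcal P(\delta,t\delta/s)$. One adds an independent Poisson process of constant intensity $ts^{-2}-t(s\delta)^{-1}$.

Products of vectors indexed by $\Theta$ are taken coordinatewise. Put $h(x)=(h_\theta(x))_\theta$ and $|z|=\sum_\theta z_\theta$. Let $E_0$ denote expectation when $h_\theta$ is replaced by $0$, and let $\Lambda(s,t)$ be the vector of likelihood ratios with respect to that law.

For a function $F$ on $(0,\infty)^\Theta$, put $\varphi_{z,x}(s)=F(z(1+sh(x)))$ and
$$\mathcal A_sF(z)=\int\frac{\varphi_{z,x}(s)-\varphi_{z,x}(0)-s\varphi_{z,x}'(0)}{s^2}\,dx,\qquad \mathcal A_0F(z)=\frac12\int\varphi''_{z,x}(0)\,dx .$$

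**Lemma 1.** *Let $F$ be twice continuously differentiable, with $F$ and its first two derivatives bounded by a polynomial in the $z_\theta$ and $1/z_\theta$. Fix $\pi\in(0,\infty)^\Theta$. For independent experiments $\mathcal P(s_j,t_j)$, $0\le j\le k$, put $Z=\pi\prod_j\Lambda(s_j,t_j)$. Then $E_0F(Z)$ is continuously differentiable in $(t_0,\dots,t_k)\in[0,\infty)^{k+1}$, and*
$$\frac{\partial}{\partial t_j}E_0F(Z)=E_0\,\mathcal A_{s_j}F(Z).$$

*Proof.* Realize $\Lambda(s,t)$ as a process in $t$. For $s>0$, it is multiplied by $1+sh(x)$ at rate $s^{-2}dx$, and it has drift $-s^{-1}\Lambda\int h$. For $s=0$, it is an exponential Brownian martingale with $d\langle\Lambda_\theta,\Lambda_{\theta'}\rangle=\Lambda_\theta\Lambda_{\theta'}(\int h_\theta h_{\theta'})\,dt$. In both cases the generator is $\mathcal A_s$.

All positive and negative moments of $\Lambda$ are locally bounded in $t$. Itô's formula, applied with the other factors held fixed, therefore gives the derivative. The same moment bounds give its continuity. ∎

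### 2.4. Priors and posterior draws

Let $T:\Theta\to\mathcal T$ have range of diameter at most 1, and put
$$L(\theta,\theta')=\rho^r(T(\theta),T(\theta'))\in[0,1].$$
The *Bayes risk* of an experiment is the infimum of $EL(\theta,\tilde\theta)$ over randomized rules $\tilde\theta$ with values in $\Theta$. Priors $\pi$ always have full support, and $\pi(R)$ means $\sum_\theta\pi_\theta R(\theta)$.

**Lemma 2.** *Suppose that an experiment admits an estimator $\hat T$ with risk function $R$. If $\theta\sim\pi$ and $\theta'$ is drawn from the posterior distribution, then $EL(\theta,\theta')\le2^r\pi(R)$.*

*Proof.* The pairs $(\theta,\hat T)$ and $(\theta',\hat T)$ have the same law, and
$$L(\theta,\theta')\le2^{r-1}\{\rho^r(\hat T,T(\theta))+\rho^r(\hat T,T(\theta'))\}.\qquad∎$$

**Lemma 3.** *Let $b:\Theta\to[0,\infty)$. If the Bayes risk is at most $\pi(b)$ for every prior, then for each $\eta>0$ some rule has risk at most $b(\theta)+\eta$ at every $\theta$.*

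*Proof.* Otherwise the convex set of risk vectors is disjoint from the open convex set $\{v:v<b+\eta\}$. Separation gives a probability vector $\pi$ with $\pi(v)\ge\pi(b)+\eta$ for all risk vectors $v$. These vectors lie in $[0,1]^\Theta$, so a nearby prior of full support contradicts the hypothesis. ∎

## 3. From white noise to samples

**Theorem 1.** *Let $0<\alpha\le1$, $M\ge1$ and $A>0$. There are integers $K$ and $n_0$, depending only on $(\alpha,d,M,A)$, with the following property. Let $n\ge n_0$ and $r\ge1$, and consider any estimation problem with $\mathcal F\subset\mathcal H(\alpha,M)$. For every estimator $\hat T$ in $\mathcal W_n$ there is an estimator $\tilde T$ in $\mathcal D_{Kn}$ such that*
$$R(\tilde T,f)\le2^rR(\hat T,f)+D^rn^{-A}\qquad\text{for all }f\in\mathcal F.$$

**Remarks.**

1. The densities may vanish, and the class, the estimand and the metric may all change with $n$.
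2. The bound holds at each $f$. It therefore transfers adaptive results and oracle inequalities as well as maximal risks.
3. For a given prior, the proof uses an explicit estimator: a posterior draw computed after artificial points have been added to the sample. The bound at each $f$ then comes from Lemma 3. We make no claim of computational efficiency.

### 3.1. Proof of Theorem 1

We first reduce to a finite class of densities that are uniformly close to one another. We then compare posterior draws in the resulting local experiments.

#### 3.1.1. Preliminaries

*Localization.* Here and in Section 4, set
$$\beta=\frac{\alpha}{2(2\alpha+d)},\qquad\delta_n=n^{-\beta}.$$
The next two lemmas are proved in the Appendix.

**Lemma 4.** *In Theorem 1, and in Theorem 2 below, it suffices to treat the case in which $\mathcal F$ is finite, $D\le1$ and $R(\hat T,\cdot)$ is finite. In that case one must construct $\tilde T$ with values in $T(\mathcal F)$, and with $n^{-A}/2$ in place of $D^rn^{-A}$.*

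**Lemma 5.** *Let $\mathcal F\subset\mathcal H(\alpha,M)$ be finite and let $n\ge n_0(\alpha,d,M,A)$. In each of $\mathcal D_n$ and $\mathcal W_n$ there is an $\mathcal F$-valued estimator $\hat g$ such that*
$$P_f(\|\hat g-f\|_\infty>\delta_n)\le n^{-A-1}\qquad\text{for all }f\in\mathcal F.$$

For $g\in\mathcal F$, we shall apply Section 2.3 with
$$\Theta_g=\{f\in\mathcal F:\|f-g\|_\infty\le\delta_n\},\qquad h_f=(f-g)/\delta_n.\tag{3}$$
On $\Theta_g$, the experiment $\mathcal W_{n'}$ is equivalent to $\mathcal P(0,n'\delta_n^2)$ for every $n'$.

*Extrapolation.* The following identity expresses the value of $s\mapsto(1+s\mu)^{-1}$ at the Gaussian point $s=0$ through its values at Poisson points.

**Lemma 6.** *Let $0<\delta\le1/2$ and let $k\ge1$ be an integer. For $1\le j\le k$, put*
$$s_j=\frac{\delta j^2}{k^2},\qquad a_j=(-1)^{j-1}\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}.$$
*Then $|a_j|\le2$ and, for $|\mu|\le1$,*
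$$\Bigl|1-\sum_{j=1}^k\frac{a_j}{1+s_j\mu}\Bigr|\le(2\delta)^k .$$

*Proof.* The Lagrange weights for evaluation at $0$ from the nodes $s_j$ are
$$\prod_{l\ne j}\frac{l^2}{l^2-j^2}=a_j ,$$
and $|a_j|=2\binom{2k}{k+j}/\binom{2k}{k}\le2$. Consider
$$P(s)=\frac1{1+s\mu}\Bigl\{1-\prod_{j=1}^k\frac{(s_j-s)\mu}{1+s_j\mu}\Bigr\}.$$
If $\mu\neq0$, the expression in braces vanishes at $s=-1/\mu$. Thus $P$ is a polynomial of degree less than $k$, and this is also true when $\mu=0$. Since $P(s_j)=(1+s_j\mu)^{-1}$,
$$\sum_j\frac{a_j}{1+s_j\mu}=P(0)=1-\prod_j\frac{s_j\mu}{1+s_j\mu}.$$
Each factor of the last product has modulus at most $2\delta$. ∎

#### 3.1.2. The local comparison

**Proposition 1.** *Let $0<\delta\le1/2$ and let $k\ge1$ be an integer. Let $R$ be the risk function of an estimator in $\mathcal P(0,t)$. For every prior $\pi$, the Bayes risk of $\mathcal P(\delta,3k^2t)$ is at most*
$$2^r\pi(R)+t(2\delta)^k .$$

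*Proof.* Take
$$F(z)=\frac1{|z|}\sum_{\theta,\theta'}L(\theta,\theta')z_\theta z_{\theta'} .$$
With $Z$ as in Lemma 1, the data have marginal density $|Z|$ and the posterior is $Z/|Z|$. Hence $E_0F(Z)=EL(\theta,\theta')$, where $\theta'$ is a posterior draw.

For given $z$, put $p=z/|z|$, $\mu(x)=\sum_\theta p_\theta h_\theta(x)$ and
$$c(x)=\sum_{\theta,\theta'}L(\theta,\theta')\,p_\theta p_{\theta'}\,(h_\theta(x)-\mu(x))(h_{\theta'}(x)-\mu(x)).$$
Then $|c(x)|\le(\sum_\theta p_\theta|h_\theta(x)-\mu(x)|)^2\le1$. Writing $1+sh_\theta=(1+s\mu)+s(h_\theta-\mu)$, we see that $\varphi_{z,x}(s)$ is an affine function of $s$ plus $|z|s^2c(x)/(1+s\mu(x))$. Therefore
$$\mathcal A_sF(z)=|z|\int\frac{c(x)}{1+s\mu(x)}\,dx,\qquad0\le s\le\tfrac12 .\tag{4}$$

Let $s_0=0$, and take $s_j$ and $a_j$ from Lemma 6. For $0\le u\le1$, let $\mathcal E_u$ consist of independent experiments $\mathcal P(s_j,t_j(u))$, where
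$$t_0(u)=(1-u)t,\qquad t_j(u)=\begin{cases}u\,t\,a_j,&j\text{ odd},\\(1-u)\,t\,|a_j|,&j\ge2\text{ even}.\end{cases}$$
Thus $t_0'=-t$ and $t_j'=ta_j$ for $j\ge1$. Let $\Psi(u)=E_0F(Z)$ in $\mathcal E_u$. By Lemma 1, (4), Lemma 6 and $E_0|Z|=1$,
$$|\Psi'(u)|=t\,\Bigl|E_0\,|Z|\int c(x)\Bigl\{\sum_{j=1}^k\frac{a_j}{1+s_j\mu(x)}-1\Bigr\}dx\Bigr|\le t(2\delta)^k .$$

The experiment $\mathcal E_0$ contains $\mathcal P(0,t)$, so $\Psi(0)\le2^r\pi(R)$ by Lemma 2. The negative weights $a_j$ have only supplied extra data at this end.

The experiment $\mathcal E_1$ consists of the $\mathcal P(s_j,ta_j)$ with $j$ odd. We have
$$\sum_{j\text{ odd}}\frac{ta_j\delta}{s_j}\le2k^2t\cdot\frac{\pi^2}8\le3k^2t ,$$
where $\pi^2/8$ is the sum of the inverse odd squares. By the two facts of Section 2.3, $\mathcal E_1$ can be obtained from $\mathcal P(\delta,3k^2t)$. The posterior draw in $\mathcal E_1$ is then a randomized rule in that experiment, with average risk $\Psi(1)\le\Psi(0)+t(2\delta)^k$. ∎

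#### 3.1.3. Completion of the proof

Work in the setting of Lemma 4, and put
$$k=\lceil(A+3)/\beta\rceil,\qquad t=n\delta_n^2,\qquad\delta=\delta_n/M,\qquad N=3k^2Mn .$$
For large $n$ we have $\delta\le1/2$ and $t(2\delta)^k\le2^kn^{-A-2}\le n^{-A-1}$.

Fix $g\in\mathcal F$ and use (3). On $\Theta_g$, $\hat T$ is an estimator in $\mathcal P(0,t)$. Proposition 1 and Lemma 3 give an estimator $\tilde T_g$ in $\mathcal P(\delta,3k^2t)$, with values in $T(\mathcal F)$, such that
$$R(\tilde T_g,f)\le2^rR(\hat T,f)+2n^{-A-1},\qquad f\in\Theta_g .$$

To a Poisson process of intensity $Nf$, add an independent one of known intensity $N(M-g)$. The sum has intensity $NM(1+\delta h_f)$, so it realizes $\mathcal P(\delta,3k^2t)$. The process of intensity $Nf$ can be generated from $\lceil2N\rceil$ observations unless a Poisson variable of mean $N$ exceeds $2N$. That event has probability at most $e^{-N/3}\le e^{-n}$.

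Take $K=1+\lceil6k^2M\rceil$. Compute $\hat g$ from the first $n$ observations and $\tilde T_{\hat g}$ from the others. If the Poisson process cannot be generated, return $T(\hat g)$. The loss never exceeds 1, so the resulting estimator has risk at most
$$2^rR(\hat T,f)+3n^{-A-1}+e^{-n}.$$
For large $n$ the remainder is at most $n^{-A}/2$. ∎

## 4. From samples to white noise

**Theorem 2.** *Let $0<\alpha\le1$, $0<m\le1\le M$ and $A>0$. There are integers $K$ and $n_0$, depending only on $(\alpha,d,M,m,A)$, with the following property. Let $n\ge n_0$ and $r\ge1$, and consider any estimation problem with $\mathcal F\subset\mathcal H(\alpha,M,m)$. For every estimator $\hat T$ in $\mathcal D_n$ there is an estimator $\tilde T$ in $\mathcal W_{Kn}$ such that*
$$R(\tilde T,f)\le K^r\{R(\hat T,f)+D^rn^{-A}\}\qquad\text{for all }f\in\mathcal F.$$

**Remark.** The lower bound on the densities cannot simply be dropped. Let $f_0$ and $g$ be smooth densities with disjoint supports, and put $f_1=(1-n^{-3/4})f_0+n^{-3/4}g$. A sample of size $n$ distinguishes $f_0$ from $f_1$ with error tending to zero. Their laws in $\mathcal W_{Kn}$ merge in total variation.

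### 4.1. Proof of Theorem 2

Suppose that we are given a hint $U$ that is close to $\theta$ and carries information $I(\theta;U)$. We show that one batch of Gaussian data allows the hint to be replaced by another, with comparable accuracy, whose information is smaller by a factor of order $\delta$. Since $\delta$ is a negative power of $n$, a bounded number of batches makes the hint unnecessary.

#### 4.1.1. Preliminaries

*Divergences.* For quantities of Kullback–Leibler type, the two local models differ only by a small change of time.

**Lemma 7.** *Let $a,b\in[0,\infty)^\Theta$ be nonzero, and put*
$$F(z)=\langle a,z\rangle\log\frac{\langle a,z\rangle}{\langle b,z\rangle},\qquad\Psi(s,t)=E_0F(\pi\Lambda(s,t)).$$
*For $0<\delta\le1/2$,*
$$\Psi(\delta,(1-\delta)t)\le\Psi(0,t)\le\Psi(\delta,(1+\delta)t).$$

*Proof.* Put $v=\langle a,zh(x)\rangle/\langle a,z\rangle$ and $w=\langle b,zh(x)\rangle/\langle b,z\rangle$. Both lie in $[-1,1]$. By Taylor's formula for $y\log y$, the integrand in $\mathcal A_\delta F(z)$ is
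$$\frac{\langle a,z\rangle}{\delta^2}\Bigl\{(1+\delta v)\log\frac{1+\delta v}{1+\delta w}-\delta(v-w)\Bigr\}=\langle a,z\rangle\frac{(v-w)^2}{2\xi}$$
for some $\xi\in[1-\delta,1+\delta]$. The integrand in $\mathcal A_0F(z)$ is the same expression with $\xi=1$. Hence
$$(1-\delta)\mathcal A_\delta F\le\mathcal A_0F\le(1+\delta)\mathcal A_\delta F .$$
Apply Lemma 1 to the pair $\mathcal P(0,(1-u)t)$, $\mathcal P(\delta,u(1\pm\delta)t)$, and integrate over $0\le u\le1$. ∎

*Rate and distortion.* For $\lambda>0$, define
$$\Gamma_\lambda(\pi)=\min_U\Bigl\{EL(\theta,U)+\frac{I(\theta;U)}\lambda\Bigr\}=\min_\nu\Bigl\{-\frac1\lambda\sum_\theta\pi_\theta\log\sum_u\nu_ue^{-\lambda L(\theta,u)}\Bigr\}.\tag{5}$$
The first minimum is over $\Theta$-valued variables $U$ jointly distributed with $\theta\sim\pi$. The second is over probability vectors $\nu$ on $\Theta$. Their equality follows from the Gibbs variational formula [see Blahut (1972)].

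The second expression shows that $\Gamma_\lambda$ is concave. Its expected value at the posterior can therefore only decrease when data are added. Moreover, $-\log y\ge1-y$ and $1-e^{-L}\ge L/2$, so
$$\min_u\sum_\theta\pi_\theta L(\theta,u)\le2\Gamma_1(\pi).\tag{6}$$

#### 4.1.2. The local comparison

**Lemma 8.** *Let $0<\delta\le1/2$, and let $R$ be the risk function of an estimator in $\mathcal P(\delta,t)$. Let $U$ be any $\Theta$-valued variable jointly distributed with $\theta\sim\pi$. If $\pi^*$ is the posterior in $\mathcal P(0,3t)$, then for every $\lambda>0$,*
$$E\,\Gamma_\lambda(\pi^*)\le8^r\Bigl\{EL(\theta,U)+\frac\delta\lambda\min\bigl(I(\theta;U),5t\bigr)+\pi(R)\Bigr\}.$$

*Proof.* All data are taken to be independent of $U$ given $\theta$. Put $\kappa=2^{r-1}$, so that $L(u,w)\le\kappa\{L(u,v)+L(v,w)\}$.

*Choice of time.* Let $J(\tau)$ be the mutual information between $U$ and the data in $\mathcal P(0,\tau)$. This function is nondecreasing and is at most $\min(I(\theta;U),\tau/2)$. Put $\gamma=(1+\delta)/(1-\delta)$, so that $\gamma\le3$ and $\log\gamma\le3\delta$. A change of variable gives
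$$\int_t^{et}\{J(\gamma\tau)-J(\tau)\}\frac{d\tau}\tau\le J(e\gamma t)\log\gamma .$$
We can therefore fix $\tau\in[t,et]$ with
$$J(\gamma\tau)-J(\tau)\le3\delta\min\bigl(I(\theta;U),5t\bigr).\tag{7}$$

*Comparison.* For an experiment $\mathcal E$ with posterior $p$ on $\Theta$, put
$$S(u)=\sum_{\theta'}p_{\theta'}e^{-\lambda L(u,\theta')},\qquad\Phi(\mathcal E)=-E\log S(U).$$
With $\nu(u)=P(U=u\mid\text{data})$,
$$\Phi(\mathcal E)=E\log\frac{\nu(U)}{S(U)}-E\log\nu(U).\tag{8}$$
Both expectations in (8) are sums, over the possible values $u$ of $U$, of quantities treated in Lemma 7. In both, $a_\theta=P(U=u\mid\theta)$. In the first $b_\theta=e^{-\lambda L(u,\theta)}$, and in the second $b_\theta=1$.

Let $\mathcal G=\mathcal P(0,\tau)$ and $\mathcal Q=\mathcal P(\delta,(1+\delta)\tau)$. By Lemma 7, the first expectation is no larger in $\mathcal G$ than in $\mathcal Q$. The second is no larger in $\mathcal Q$ than in $\mathcal P(0,\gamma\tau)$. The second expectation also equals the mutual information between $U$ and the data, minus the entropy of $U$. Hence
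$$\Phi(\mathcal G)\le\Phi(\mathcal Q)+J(\gamma\tau)-J(\tau).\tag{9}$$

Let $\theta'$ be a posterior draw in $\mathcal Q$. Since $\mathcal P(\delta,t)$ can be obtained from $\mathcal Q$, Jensen's inequality and Lemma 2 give
$$\Phi(\mathcal Q)/\lambda\le EL(U,\theta')\le\kappa\,EL(\theta,U)+2\kappa^2\pi(R).\tag{10}$$

*The new hint.* Let $Y$ be the data in $\mathcal G$, and let $p$ be the posterior. Given $(\theta,U,Y)$, draw $U'$ from
$$q(u')=p_{u'}e^{-\lambda L(U,u')}/S(U).$$
Then
$$\lambda EL(U,U')+E\log\frac{q(U')}{p_{U'}}=\Phi(\mathcal G).$$
Because $p$ is a function of $Y$, the second term is at least $I(U;U'\mid Y)$. By data processing, this is at least $I(\theta;U'\mid Y)$. Use $U'$ in (5), conditionally on $Y$, to obtain
$$E\,\Gamma_\lambda(p)\le EL(\theta,U')+\frac{I(\theta;U'\mid Y)}\lambda\le\kappa\,EL(\theta,U)+\frac{\kappa\,\Phi(\mathcal G)}\lambda .$$
Insert (7), (9) and (10). Each of the resulting coefficients $\kappa+\kappa^2$, $2\kappa^3$ and $3\kappa$ is at most $8^r$. Finally, $\tau\le3t$, so $E\Gamma_\lambda(\pi^*)\le E\Gamma_\lambda(p)$ by concavity. ∎

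**Proposition 2.** *Let $0<\delta\le1/2$ and let $k\ge1$ be an integer. Let $R$ be the risk function of an estimator in $\mathcal P(\delta,t)$. For every prior $\pi$, the Bayes risk of $\mathcal P(0,3kt)$ is at most*
$$8^{rk}\{4\pi(R)+10\,t\delta^k\}.$$

*Proof.* Split the data into $k$ independent copies of $\mathcal P(0,3t)$, and let $\pi^{(j)}$ be the posterior after $j$ of them. Put $\lambda_j=\delta^{j-k}$ and $G_j=E\Gamma_{\lambda_j}(\pi^{(j)})$. Lemma 8 with $U=\theta$ gives
$$G_1\le8^r\{5t\delta^k+\pi(R)\}.$$

Next apply Lemma 8 to the prior $\pi^{(j)}$, with $\lambda=\lambda_{j+1}$ and with $U$ attaining $\Gamma_{\lambda_j}(\pi^{(j)})$. Since $\delta/\lambda_{j+1}=1/\lambda_j$ and $E\pi^{(j)}(R)=\pi(R)$,
$$G_{j+1}\le8^r\{G_j+\pi(R)\}.$$
Thus $G_k\le8^{rk}\{5t\delta^k+2\pi(R)\}$. As $\lambda_k=1$, (6) bounds the Bayes risk by $2G_k$. ∎

#### 4.1.3. Completion of the proof

Work in the setting of Lemma 4, and put
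$$k=\lceil(A+3)/\beta\rceil,\qquad\delta=\delta_n/m,\qquad t=2nm\delta^2 .$$
For large $n$ we have $\delta\le1/2$ and $t\delta^k\le n^{-A-1}$.

Fix $g\in\mathcal F$ and use (3). The process in $\mathcal P(\delta,t)$ has intensity $2n(m+f-g)$. Add an independent process of intensity $2n(g-m)$ to obtain intensity $2nf$. With probability at least $1-e^{-n/4}$ there are at least $n$ points. In that case apply $\hat T$ to $n$ of them, chosen in random order. Otherwise return $T(g)$. On $\Theta_g$ this estimator has risk at most $R(\hat T,f)+e^{-n/4}$.

The experiment $\mathcal P(0,3kt)$ is equivalent to $\mathcal W_{6kn/m}$ on $\Theta_g$. Proposition 2 and Lemma 3 give an estimator $\tilde T_g$ in that experiment, with values in $T(\mathcal F)$, such that on $\Theta_g$
$$R(\tilde T_g,f)\le8^{rk}\{4R(\hat T,f)+4e^{-n/4}+11n^{-A-1}\}.$$

Take $K\ge\max(1+6k/m,\ 4\cdot8^k)$. From $\mathcal W_{Kn}$ obtain independent copies of $\mathcal W_n$ and $\mathcal W_{6kn/m}$. Compute $\hat g$ from the first and $\tilde T_{\hat g}$ from the second. Failure of the localization adds at most $n^{-A-1}$ to the risk. For large $n$ the total is at most $K^r\{R(\hat T,f)+n^{-A}/2\}$. ∎

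## 5. The factor 2

The next result uses a sign-guessing problem of the kind introduced by Brown and Zhang (1998).

**Theorem 3.** *Let $0<\alpha\le1$ with $\alpha<d/2$, and let $r\ge1$. There are $\varepsilon>0$ and estimation problems with $\mathcal F_n\subset\mathcal H(\alpha,2,1/2)$ and $D=2$ for which the minimax risk is at most $1+o(1)$ in $\mathcal W_n$, and is $2^r-o(1)$ with $\lfloor n^{1+\varepsilon}\rfloor$ observations. Hence, for these $\alpha$ and for $M\ge2$, the factor $2^r$ in Theorem 1 cannot be lowered for any choice of $K$.*

*Proof.* Choose $\varepsilon$ with $(1+3\varepsilon)\alpha/d<1/2$. Put
$$\ell=\lceil n^{(1+3\varepsilon)/d}\rceil,\qquad N=\ell^d,\qquad a=\ell^{-\alpha},$$
so that $na^2\to\infty$. Let $\psi\ne0$ be supported in $[0,1]^d$, with integral zero, and with supremum norm and Lipschitz constant at most $1/2$. The class $\mathcal F_n$ consists of
$$f_\theta(x)=1+a\sum_{j\in\{0,\dots,\ell-1\}^d}\theta_j\psi(\ell x-j),\qquad\theta\in\{\pm1\}^N .$$

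Put $b=a\|\psi\|_2\sqrt{n/N}$ and $\tau=Nb/4$. Then $b\to0$ and $\tau^2/N\to\infty$. Let $\mathcal T=\{\pm1\}^N\times\{0,1\}$ and $T(f_\theta)=(\theta,0)$. Declare $(\theta,0)$ and $(v,1)$ to be at distance 1 if $\langle v,\theta\rangle\ge\tau$. All other pairs of distinct points are at distance 2. This defines a metric.

In $\mathcal W_n$ we observe independent variables $y_j\sim N(b\theta_j,1)$. If $v_j=\operatorname{sgn}y_j$, then for large $n$ the sum $\langle v,\theta\rangle$ has mean at least $2\tau$ and variance at most $N$. By Chebyshev's inequality, the estimator $(v,1)$ has risk $1+o(1)$.

Now take $n'=\lfloor n^{1+\varepsilon}\rfloor$ observations and the uniform prior. The signs are independent under the posterior. The posterior mean of $\theta_j$ is
$$\tanh\sum_i\operatorname{artanh}\bigl(a\psi(\ell X_i-j)\bigr),$$
whose modulus is at most $a$ times the number of observations in cell $j$. For any $v$, therefore, $\langle v,\theta\rangle$ has posterior mean at most $an'=o(\tau)$ and posterior variance at most $N=o(\tau^2)$. Also, no value of $\theta$ has posterior probability above $2^{-(N-n')}$. Every point of $\mathcal T$ thus incurs loss $2^r$ with posterior probability $1-o(1)$, uniformly in the point and the data. ∎

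**Remark.** In this example the loss $1\{\rho=2\}$ has minimax risk tending to 0 in white noise and to 1 under sampling. Theorem 1 therefore does not extend to general bounded losses. We do not know the best constant in Theorem 2, or whether Theorems 1 and 2 remain true with no smoothness at all.

## 6. Minimax rates and adaptation

For a fixed estimation problem, let $d_n$ and $w_n$ denote $\inf_{\hat T}\sup_{f\in\mathcal F}R(\hat T,f)^{1/r}$ in $\mathcal D_n$ and $\mathcal W_n$, respectively.

**Corollary 1.** *Fix an estimation problem with $\mathcal F\subset\mathcal H(\alpha,M,m)$, where $\alpha,m>0$, and fix $r\ge1$.*

1. *If one of $d_n$ and $w_n$ has exact order $n^{-a}(\log n)^b$, then so does the other.*
2. *Let $(\mathcal F_\iota)$ be any family of subsets of $\mathcal F$, and let $\phi_n(\iota)=n^{-a_\iota}(\log n)^{b_\iota}$ with $\sup_\iota a_\iota<\infty$. A single sequence of estimators satisfying*
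$$\sup_{f\in\mathcal F_\iota}R(\hat T_n,f)^{1/r}=O(\phi_n(\iota))\qquad\text{for every }\iota$$
*exists in the sampling model if and only if one exists in white noise. The passage from white noise to sampling does not require $m>0$.*

*Proof.* Choose $A>0$ larger than $ra$, or than $r\sup a_\iota$, so that the remainders in Theorems 1 and 2 are negligible. The stated orders are unchanged when $n$ is replaced by $Kn$ or $\lfloor n/K\rfloor$, and both minimax risks are nonincreasing in $n$. The two theorems then give both assertions. ∎

For a smoothness ball and a norm, neither a lower bound on the densities nor any knowledge of the rate is needed.

**Corollary 2.** *Let $B$ be a convex symmetric set of functions on $[0,1]^d$ that is bounded in a Hölder norm of positive exponent. Suppose that $B$ contains the constant 2 and some nonconstant function. Let $\|\cdot\|$ be any norm on the span of $B$ in which $B$ is totally bounded, and let $r\ge1$. For the loss $\|\hat f-f\|^r$, the minimax risk over the densities in $B$ from $n$ observations has the same order as the minimax risk over all of $B$ in $\mathcal W_n$.*

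*Proof.* Write $w_n(S)$ for the $r$th root of the white-noise minimax risk over a set $S$. Rescaling the data gives
$$w_n(v+cS)=c\,w_{c^2n}(S),\qquad c>0 .$$
A convex set $S$ contains a translate of $cS$ for every $c\le1$. Hence the order of $w_n(S)$ is unchanged by translating $S$, dilating $S$ or multiplying $n$ by a constant. If $S$ contains a nontrivial segment, a two-point bound gives $w_n(S)\gtrsim n^{-1/2}$. Theorem 1 with $A=r$ now yields $d_n\lesssim w_n(B)$.

For the converse, let $M\ge2$ bound the supremum norm on $B$, and put $B_0=\{v\in B:\int v=0\}$. For $v\in B$ we have $v-\int v\in(1+M/2)B_0$. In particular, $B_0\neq\{0\}$.

In white noise, $\int v$ can be estimated with error of order $n^{-1/2}$. Replacing the constant component of the data by fresh noise gives an observation of $v-\int v$. Thus
$$w_n(B)\lesssim w_n(B_0)+n^{-1/2}\lesssim w_n(B_0).$$
The set $1+(2M)^{-1}B_0$ is contained in $B$ and consists of densities bounded below by $1/2$. Theorem 2, applied to this set with $A=r$, gives $w_n(B_0)\lesssim d_n$. ∎

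**Remark.** Corollary 2 applies to balls of sufficiently large radius in $B_{\sigma pq}([0,1]^d)$, $\sigma>d/p$, under every $L_{p'}$ loss with $1\le p'\le\infty$. At the level of minimax rates, this gives the extension suggested in Donoho, Johnstone, Kerkyacharian and Picard (1996). It applies equally to every Besov or Triebel norm in which the ball is totally bounded. White-noise lower bounds for these losses, including the critical logarithmic terms of Donoho, Johnstone, Kerkyacharian and Picard (1997), therefore hold for densities too.

## Appendix

### A.1. Reduction to finite classes

*Proof of Lemma 4.* The case $D=0$ is trivial, and otherwise we may rescale $\rho$ so that $D=1$. Let $\mathcal E$ be the experiment in which $\tilde T$ is to be constructed. The ball $\mathcal H(\alpha,M)$ is totally bounded in the supremum norm. The law of the data in $\mathcal E$ is uniformly continuous from that norm to total variation.

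Given $\eta>0$, we can therefore partition $\mathcal F$ into finitely many cells, within each of which the laws differ by at most $\eta$ and the values of $T$ by at most $\eta/r$. Discard the cells on which $R(\hat T,\cdot)$ is identically infinite, since nothing is claimed there. In each remaining cell, choose a representative $f'$ whose risk $R(\hat T,f')$ is within $\eta$ of the infimum over the cell.

Construct $\tilde T$ for the finite class of representatives. Its values lie in $T(\mathcal F)$, and $y\mapsto y^r$ is $r$-Lipschitz on $[0,1]$. For $f$ in the cell of $f'$, it follows that
$$R(\tilde T,f)\le R(\tilde T,f')+2\eta,\qquad R(\hat T,f')\le R(\hat T,f)+\eta .$$
The constants in the finite case do not depend on the number of cells. Taking $\eta$ small enough completes the proof. ∎

### A.2. The preliminary estimator

*Proof of Lemma 5.* Divide $[0,1]^d$ into $\ell^d$ equal cubes, where $\ell=\lceil n^{1/(2\alpha+d)}\rceil$. Let $\hat f$ be the histogram in $\mathcal D_n$, or the function given by the cell averages of $dY$ in $\mathcal W_n$.

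The bias of $\hat f$ is at most $M\ell^{-\alpha}\le M\delta_n^2$, and $\ell^d/n\le2^d\delta_n^4$. Bernstein's inequality in the first model, and the Gaussian tail bound in the second, give for large $n$
$$P_f(\|\hat f-f\|_\infty>\delta_n/2)\le2\ell^d\exp(-c\,\delta_n^{-2})\le n^{-A-1},$$
where $c=c(d,M)>0$. Take $\hat g$ to be an element of $\mathcal F$ nearest to $\hat f$ in the supremum norm. ∎
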